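# On Cross Validation for Predictive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In predictive regressions, LASSO is commonly tuned by cross validation over $K$ consecutive blocks, although persistent predictors carry the held-out shocks into the training sample. We prove an oracle inequality for arbitrary learning rules in which this dependence enters through a single look-ahead index. For systems driven by independent shocks with regular densities, the index is $O(K\log(en/K))$ in any dimension, under a non-explosiveness condition that admits unit roots, cointegration and nonlinear error correction. This order is exact for endogenous Gaussian random walks. For Gaussian linear systems and fixed $K$, we then bound the error of the plain LASSO refitted at the cross-validated penalty. It is consistent with polynomially many stationary, local unit root and cointegrated predictors of unknown type, provided that the innovations are well conditioned, the coefficients are sparse and the cointegrated block has few common trends.

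## 1 Introduction

Many predictors of returns are persistent, and their innovations are correlated with the regression error (Stambaugh, 1999). Lee, Shi and Gao (2022; LSG hereafter) study LASSO methods for a researcher who does not know which predictors are stationary, nearly integrated or cointegrated. Their theory prescribes the order of the tuning parameter. Their numerical work determines its value by cross validation (CV) over five or ten consecutive blocks. The theory does not cover the resulting data-driven estimator.

The usual argument for blocking is that distant observations are nearly independent. With unit roots they are not. A shock in the held-out block remains in every later level of the predictors, so the training sample contains information about the errors to be predicted. When the predictors outnumber the observations, a flexible method might conceivably recover most of those errors.

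The main result of this paper is that no method can do so. We identify the largest spurious reduction in the CV sum of squares that any rule can achieve on average, and call it the *look-ahead index*. We show that it is at most of order $K\log(en/K)$, whatever the number of predictors. The assumptions are that the shocks are independent with regular densities, and that the dynamics are not explosive in a sense made precise in Section 3. Stationarity, mixing and sparsity are not needed. CV over consecutive blocks therefore selects a nearly best rule from any list of moderate size.

We next study the plain LASSO refitted on the full sample at the selected penalty. For Gaussian linear systems and fixed $K$, its error is bounded by the sparsity plus the best held-out error on the grid, up to logarithms. This yields consistency in a sparse high-dimensional version of the LSG model whose cointegrated block has few common trends. For sparse regressions on polynomially many well-conditioned Gaussian random walks, the average of the fold estimates attains the minimax rate up to a factor $\sqrt{\log\log n}$.

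**Literature Review.** Mei and Shi (2024) obtain LASSO rates with more unit root predictors than observations, and Gao, Lee, Mei and Shi (2024) develop inference. Chen, Liao, Mei and Shi (2026) treat cointegration by folded concave penalties. These results assume theoretically specified penalties. Mikusheva and Sølvsten (2023) show that feedback from errors to many regressors can make OLS inconsistent.

For independent data, van der Vaart, Dudoit and van der Laan (2006) give CV oracle inequalities, and Chetverikov, Liao and Chernozhukov (2021) analyze the refitted LASSO. We follow the latter in passing from the folds to the full sample through sparsity and convexity. For stationary series, see Burman, Chow and Nolan (1994), Racine (2000), and Bergmeir, Hyndman and Koo (2018). We know of no earlier oracle inequality for $K$-fold CV that covers arbitrary rules with many endogenous unit root predictors.

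The index is a discrete analogue of the information drift of an insider (Pikovsky and Karatzas, 1996). Its decay for random walks parallels the maximal correlation of partial sums (Dembo, Kagan and Shepp, 2001). Our general bound spreads the effect of one shock over later shocks. This device underlies the Bismut formula (Elworthy and Li, 1994) and privacy amplification by iteration (Feldman, Mironov, Talwar and Thakurta, 2018).

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_1$ the $l_1$-norm, and $\|\cdot\|_0$ the number of nonzero entries. A subscript in $\|\cdot\|_T$ or $\langle\cdot,\cdot\rangle_T$ restricts the sum to the dates in $T$. The positive semidefinite order is $\preceq$. Positive constants $c,C$ depend on neither $n$ nor any dimension, and "wpa1" means with probability approaching one.

Section 2 introduces the index and evaluates it for random walks. Section 3 bounds it under mixed roots. Section 4 treats LASSO, and Section 5 concludes. Proofs are in the Appendix.

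## 2 Cross Validation with Unit Roots

### 2.1 Model

Let
$$y_i=\mu_i+u_i,\qquad i=1,\dots,n,$$
where $u_i$ is a square-integrable martingale difference for a filtration $(\mathcal F_i)$. The mean $\mu_i$ and the predictors $w_i\in\mathbb R^p$ are $\mathcal F_{i-1}$-measurable.

Let $K\ge2$ divide $n$. Cut the sample into consecutive blocks $I_1,\dots,I_K$ of equal length, with complements $T_1,\dots,T_K$. For $I_k=\{a+1,\dots,b\}$, define
$$\mathcal G_i^k=\mathcal F_i\vee\sigma(w_l,y_l:l>b),\qquad a\le i\le b .$$

A *rule* $\lambda$ supplies a $\mathcal G^k_{i-1}$-measurable prediction $\hat\mu_i(\lambda)$ for each $i\in I_k$. Any method trained on $T_k$ and evaluated at $w_i$ is a rule. This includes all the LASSO variants of LSG, with their weights computed on $T_k$. For a fixed list $\Lambda$ of $M\ge2$ rules, put
$$\mathrm{CV}(\lambda)=\|y-\hat\mu(\lambda)\|^2,\qquad H(\lambda)=\|\mu-\hat\mu(\lambda)\|^2,\qquad H^*=\min_{\lambda\in\Lambda}H(\lambda).$$
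The researcher chooses a minimizer $\hat\lambda$ of $\mathrm{CV}$. An oracle who knew $\mu$ would attain the held-out error $H^*$.

### 2.2 The Look-Ahead Index

For $i\in I_k$, let $\alpha_i=E[u_i\mid\mathcal G^k_{i-1}]$. The look-ahead index is $\mathcal L=E\|\alpha\|^2$.

**Theorem 1.** *Fix $\omega\in(0,1)$ and $U>0$.*

*(a) There is a random variable $R\ge0$ with*
$$ER\le2\mathcal L+4KU^2\log(2eM)+2\sum_{i}E(|u_i|-U)_+^2$$
*such that*
$$\big|\mathrm{CV}(\lambda)-\|u\|^2-H(\lambda)\big|\le\omega H(\lambda)+R/\omega\quad\text{for all }\lambda\in\Lambda. \tag{1}$$
*Consequently,*
$$H(\hat\lambda)\le\frac{1+\omega}{1-\omega}H^*+\frac{2R}{\omega(1-\omega)}. \tag{2}$$
*The sum in the bound on $ER$ can be omitted if each $u_i$, given $\mathcal G^k_{i-1}$, is normal with variance at most $U^2$.*

*(b) The maximum of $E(\|u\|^2-\mathrm{CV})$ over all rules with $EH<\infty$ equals $\mathcal L$. It is attained by $\hat\mu=\mu+\alpha$.*

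The question is therefore how large $\mathcal L$ can be. We start with a case in which it is explicit.

**Theorem 2.** *Let $\mu_i=w_i'\theta^*$, $w_0=0$ and $w_{i+1}=w_i+e_i$, where the $(e_i,u_i)$ are iid centered Gaussian with nonsingular covariance and generate $(\mathcal F_i)$. Let $\sigma^2=Eu_i^2$, and let $\rho^2$ be the population $R^2$ of $u_i$ on $e_i$. For every $p$,*
$$\mathcal L=\rho^2\sigma^2(K-1)\sum_{j=1}^{n/K}\frac1j .$$
*Suppose that $\rho\ne0$ and $\sigma$ are fixed, $n\to\infty$, and $\Lambda$ consists of the rules $\mu$ and $\mu+\alpha$. Then $H^*=0$ but $H(\hat\lambda)/\mathcal L\overset p\to1$.*

Thus the term $\mathcal L$ cannot be removed from the remainder in (2).

**Remark 1.** In this model $\mathcal L/n\to0$ exactly when the block length diverges. The worst case can still be large in short samples. With $n=180$, $K=10$ and $\rho^2=0.9$, the index is about 16% of $E\|u\|^2$.

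## 3 Cross Validation with Mixed Roots

For random walks, the future reveals only the sum of the held-out shocks. Predictors with different roots reveal differently weighted sums, and there may be more of these sums than dates. We now show that the order in Theorem 2 nevertheless persists.

### 3.1 Model

A possibly unobserved state of arbitrary finite dimension follows
$$\zeta_{i+1}=\Phi_i(\zeta_i)+B\varepsilon_i,\qquad i\ge0,$$
from a nonrandom $\zeta_0$, and $\mathcal F_i=\sigma(\varepsilon_0,\dots,\varepsilon_i)$. The error is $u_i=\gamma_i'\varepsilon_i$ with $\|\gamma_i\|\le\sigma$. The variables $w_i,\mu_i,\gamma_i$ are measurable functions of $(i,\zeta_i)$.

**Assumption 1.**

(a) The entries of the $\varepsilon_i$ are independent across dates and coordinates, with mean zero and variance one. Each has a positive $C^1$ density $\phi$. Its score $\psi=-\phi'/\phi$ and Stein kernel $\tau(x)=\phi(x)^{-1}\int_x^\infty t\phi(t)\,dt$ satisfy $\max(E\varepsilon^4,E\psi^2,E\tau^2)\le J$.

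(b) For some $\kappa\ge1$, one of the following holds.

- *Linear case.* $\Phi_i(\zeta)=\Phi\zeta+c_i$, and the forecast error variances $\Gamma_j=\sum_{l=0}^{j-1}\Phi^lBB'\Phi^{l\prime}$ satisfy
$$\Gamma_j-\Gamma_{j-1}\preceq\frac{\kappa}{j}\Gamma_j,\qquad 1\le j\le n+1. \tag{3}$$
- *Nonlinear case.* $B=(B_1,0)$ with $B_1$ invertible, the $\Phi_i$ are $C^1$, and $\|B_1^{-1}\nabla\Phi_l(\zeta_l)\cdots\nabla\Phi_i(\zeta_i)B_1\|^2\le\kappa$ for all $i\le l\le n$ and all values of the states.

Part (a) admits Gaussian shocks and standardized Student shocks with more than four degrees of freedom. Condition (3) says that the oldest shock accounts for at most a fraction $\kappa/j$ of any $j$-step forecast error variance. Random walks satisfy it with $\kappa=1$.

**Lemma 1.** *Condition (3) holds in each of the following cases.*

*(a) $\Phi^j\Gamma_q\Phi^{j\prime}\preceq\kappa_0\Gamma_q$ for some $q\ge1$, $\kappa_0\ge1$ and all $j\le n$. Then $\kappa=2q\kappa_0$.*

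*(b) $\Phi$ is annihilated by a polynomial of degree $q$ whose roots lie in the closed unit disc. Then $\kappa=2q4^q$.*

Part (a) covers the mixed root design of Section 4.3. Part (b) covers every non-explosive system of bounded dimension, uniformly in its parameters, including I(2) and seasonal roots.

**Example 1.** Let $\Phi_i(\zeta)=\zeta-\nabla V_i(\zeta)$, where $V_i$ is $C^2$ with $0\preceq\nabla^2V_i\preceq2I$. The nonlinear case holds with $\kappa=\|B_1\|^2\|B_1^{-1}\|^2$. This allows error correction with bands of inaction, and cointegrating relations that change over time.

### 3.2 The Oracle Inequality

**Theorem 3.** *Under Assumption 1, for every date $i$ in a block ending at $b$,*
$$E\alpha_i^2\le\frac{2\kappa J^2\sigma^2}{b-i+1}.$$
*Hence $\mathcal L\le2\kappa J^2\sigma^2(K-1)\log(en/K)$.*

The dimensions of the state, the shocks and the predictors do not appear.

**Corollary 1.** *Under Assumption 1 with fixed $\kappa,J,\sigma$, inequalities (1) and (2) hold with*
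$$ER\le C\sqrt{nK\log M}.$$
*If the $u_i$ are uniformly sub-Gaussian, one can take $ER\le CK\log n\log M$. If the shocks, predictors, outcomes and errors are jointly Gaussian, one can take $ER\le CK\log(nM/K)$.*

In particular, if $K\log M=o(n)$, then $H(\hat\lambda)/n$ vanishes in probability whenever $H^*/n$ does. Inequality (1) also gives $\min_\lambda\mathrm{CV}(\lambda)\ge\|u\|^2-R/\omega$. So if the outcome is unpredictable, no rule in the list can sustain a non-vanishing cross-validated gain per observation.

**Remark 2.** A restriction on the dynamics is necessary. In a Gaussian linear model with $w_i=\zeta_i$ and constant $\gamma$, Gaussian projection gives, outside the last block,
$$E\alpha_i^2=\gamma'B'\Phi^{j-1\prime}\,\Gamma_j^{+}\,\Phi^{j-1}B\gamma,\qquad j=b-i+1,$$
where $\Gamma_j^+$ is the pseudoinverse. Thus (3) at horizon $j$ is equivalent to $E\alpha_i^2\le\kappa\|\gamma\|^2/j$ for all $\gamma$. For a scalar root $|\Phi|>1$, the expression is at least $\rho^2\sigma^2(1-\Phi^{-2})$. An endogenous explosive predictor therefore makes $\mathcal L$ proportional to $n$.

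## 4 Cross-Validated LASSO with Mixed Roots

The loss $H$ concerns predictions on the held-out blocks. We now turn to coefficients and to the full-sample fit. Let $W$ have rows $w_i'$.

**Assumption 2.** The linear case of Assumption 1 holds with Gaussian shocks, $c_i=0$ and $\zeta_0=0$. Moreover, $w_i=\Pi\zeta_i$, $\mu_i=w_i'\theta^*$ and $u_i=\gamma'\varepsilon_i$. One coordinate $\eta_i$ of $\varepsilon_i$ does not enter the state and has coefficient $\sigma_0>0$ in $u_i$. The numbers $K,\kappa,\sigma,\sigma_0$ are fixed, and $\log M=o(n)$.

The role of $\eta_i$ is to keep the correlation between the error and the predictors' innovations away from one.

### 4.1 Coefficient Estimation

For nonrandom $\delta$, define the quadratic forms
$$v_j(\delta)=\mathrm{Var}(w_j'\delta),\qquad\|\delta\|_\Gamma^2=n\,v_n(\delta).$$
The seminorm $\|\cdot\|_\Gamma$ scales stationary directions by $\sqrt n$ and trending directions by $n$, as the rotated normalization of LSG does.

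**Theorem 4.** *Under Assumption 2, suppose that each rule predicts $w_i'\hat\theta_k(\lambda)$ on $I_k$, where $\hat\theta_k(\lambda)$ is any estimator computed from $T_k$. If $H^*=O_p(h_n)$, then $\bar\theta=K^{-1}\sum_k\hat\theta_k(\hat\lambda)$ satisfies*
$$\|\bar\theta-\theta^*\|_\Gamma^2=O_p\big((\log M)^\kappa\,(h_n+\log(nM))\big).$$

### 4.2 Refitting

For a nonrandom grid $\Lambda\subset(0,\infty)$, define
$$\hat\theta(\lambda)\in\arg\min_\theta\big\{\|y-W\theta\|^2+2\lambda\|\theta\|_1\big\},$$
$$\hat\theta_k(\lambda)\in\arg\min_\theta\big\{\|y-W\theta\|_{T_k}^2+2\lambda(1-1/K)\|\theta\|_1\big\}.$$
The penalty per observation is the same in both problems. Among multiple solutions we take one whose active columns are linearly independent on the rows used; such a solution always exists. The cross-validated LASSO is $\hat\theta^{\mathrm{CV}}=\hat\theta(\hat\lambda)$.

**Theorem 5.** *Under Assumption 2, suppose that $H^*=O_p(h_n)$. Put $s=\max(1,\|\theta^*\|_0)$, $\hat\delta=\hat\theta^{\mathrm{CV}}-\theta^*$, and*
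$$r_n=s+(\log M)^\kappa\log n\,\log(np)\,\big(h_n+\log(nM)\big).$$

*(a) Fit: $\|W\hat\delta\|^2=O_p(r_n)$.*

*(b) Model size: $\|\hat\theta^{\mathrm{CV}}\|_0=O_p(r_n\log(np))$.*

*(c) Coefficients and forecast: if $N_n=r_n\log^2(np)=o(n)$, then*
$$v_1(\hat\delta)=O_p(r_n/n),\qquad\|\hat\delta\|_\Gamma^2=O_p(r_nN_n^\kappa),\qquad(w_{n+1}'\hat\delta)^2=O_p(r_nN_n^{\kappa+1}/n).$$

No restricted eigenvalue condition is imposed, and the grid may contain arbitrarily small penalties. Positive nonrandom penalty weights are covered by rescaling $\Pi$.

### 4.3 Rates of Convergence

It remains to bound $H^*$ in concrete designs. Following LSG, let $w_i=(z_i,x^c_{1i},x^c_{2i},x_i)$, with the cointegrating relation $x^c_{1i}=Ax^c_{2i}+\nu_i$. Collect the stationary parts in $z_i^+=(z_i,\nu_i)$ and the trends in $x_i^+=(x^c_{2i},x_i)$. Let $p_2$ be the dimension of $x^c_{2i}$, which is the number of common trends in the cointegrated block.

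**Assumption 3.** The shocks, $u_i$, $\mu_i$ and $K$ are as in Assumption 2. From zero initial values, $\xi_i=(z_i^+,e_i)$ and $x_i^+$ follow
$$\xi_{i+1}=\Xi\xi_i+B_0\varepsilon_i,\qquad x_i^+=(I+\mathbf c/n)x_{i-1}^++e_i .$$
Here $\|\Xi\|\le\varrho$ for a fixed $\varrho\in(0,1)$, $cI\preceq B_0B_0'\preceq CI$, $\|\mathbf c\|+\|A\|\le C$, and $p\le n^C$. The grid consists of the powers of two in $[1,n^2]$.

**Theorem 6.** *Suppose that Assumption 3 holds.*

*(a) Pure unit roots. If $w_i=x_i$, $\Xi=0$, $\mathbf c=0$ and $s\log n=o(n)$, then*
$$\|\bar\theta-\theta^*\|=O_p\Big(\frac{s\log n\sqrt{\log\log n}}{n}\Big),\qquad\frac{\|W\hat\delta\|^2}{n}=O_p\Big(\frac{s^2\log^4n\,\log\log n}{n}\Big).$$
*If also $s\le n^{1/7}$, then $w_{n+1}'\hat\delta\overset p\to0$.*

*(b) Mixed roots. If $\bar s=s+p_2\le n^{1/8}$, then*
$$\|\hat\delta\|^2+\frac{\|W\hat\delta\|^2}{n}=O_p\Big(\frac{\bar s^{3/4}\log^3n}{n^{1/4}}\Big)=o_p(1).$$

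In (b), the numbers of stationary predictors, cointegrating relations and non-cointegrated trends may each exceed $n$. The procedure uses no knowledge of these groups, of $s$, or of the noise level.

**Remark 3.** With a theoretical penalty and more general innovations, Mei and Shi (2024, Theorem 1) obtain the rates $s^2/n$ for the fit and $s^{3/2}/n$ for the coefficients, up to logarithms. Part (a) matches the first with a data-driven penalty, and the fold average improves the second by $\sqrt s$. Chen et al. (2026, Remark 2) explain that the plain LASSO fails under cointegration when $\lambda/n\to\infty$ in our normalization. Part (b) is compatible with this, because its proof uses a grid point with $\lambda=o(n)$.

**Remark 4.** For $p\ge n$ and $s\le\sqrt n$, no estimator can improve on the rate $s\log n/n$ uniformly in (a). Take independent standard random walks, independent of $u$. Draw $\theta^*$ uniformly from the vectors with $s$ nonzero entries $\pm r/\sqrt s$. The $j$th eigenvalue of $EWW'/p$ is at most $Cn^2/j^2$. By the Gaussian entropy bound and Jensen's inequality, the mutual information between $\theta^*$ and the data is at most $\sum_j\log(1+Cn^2r^2/j^2)\le Cnr$. A ball of radius $r/4$ has prior mass at most $2^s(s/p)^{3s/4}$. Fano's inequality with $r=cs\log n/n$ gives the claim.

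## 5 Conclusion

Cross validation over consecutive blocks does not require the predictors to forget their past. It suffices that an old shock cannot be distinguished from the many shocks after it. Under Assumption 1, this limits the look-ahead gain to a logarithm per block, in any dimension and for any learning rule.

The results on coefficients assume Gaussian linear dynamics and fixed $K$. The refitting theorem does not cover data-dependent penalty weights, and we do not claim that the exponent $1/4$ in Theorem 6(b) is sharp. Selection consistency and overlapping long-horizon errors are outside the present analysis.

## A Technical Appendix

### A.1 Proofs in Section 2

**Proof of Theorem 1.** Write $d=\hat\mu(\lambda)-\mu$, so that $\mathrm{CV}-\|u\|^2-H=-2\langle u,d\rangle$. Let $\bar u_i$ be $u_i$ clipped to $[-U,U]$, and put $\tilde u_i=\bar u_i-E[\bar u_i\mid\mathcal G^k_{i-1}]$. Then $u_i-\tilde u_i$ is the sum of $\alpha_i$ and the conditionally centered version of $u_i-\bar u_i$. These two terms are orthogonal, so
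$$E\|u-\tilde u\|^2\le\mathcal L+\sum_iE(|u_i|-U)_+^2 .$$

Within block $k$, $d_i$ is predictable for $(\mathcal G_i^k)$. Hoeffding's lemma and iterated expectations give, for $t=\omega/(2U^2)$,
$$E\exp\big\{t\big(\pm\langle\tilde u,d\rangle_{I_k}-\tfrac\omega4\|d\|^2_{I_k}\big)\big\}\le1 .$$
Hence $Y_k=\max_\lambda\big(|\langle\tilde u,d\rangle_{I_k}|-\frac\omega4\|d\|_{I_k}^2\big)_+$ satisfies $P(Y_k>x)\le2Me^{-tx}$, and so $EY_k\le t^{-1}\log(2eM)$. Now
$$2|\langle u,d\rangle|\le2\sum_kY_k+\frac\omega2H+\frac2\omega\|u-\tilde u\|^2+\frac\omega2H .$$
This is (1) with $R=2\omega\sum_kY_k+2\|u-\tilde u\|^2$. Applying (1) at $\hat\lambda$ and at a minimizer of $H$ gives (2). In the conditionally normal case, take $\tilde u=u-\alpha$.

For (b), observe that $E(\|u\|^2-\mathrm{CV})=E(2\langle\alpha,d\rangle-\|d\|^2)=\mathcal L-E\|d-\alpha\|^2$. ∎

**Proof of Theorem 2.** In the last block $\alpha_i=0$. In any other block, the later data contain $w_{b+1}$ and are functions of $w_{b+1}$ and independent later shocks. With $j=b-i+1$ and $\Sigma$ the covariance of $(e_i,u_i)$, Gaussian projection gives
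$$\alpha_i=\Sigma_{ue}\Sigma_{ee}^{-1}(w_{b+1}-w_i)/j .$$
The terms at distances $j$ and $j'$ have covariance $\rho^2\sigma^2/\max(j,j')$. This yields the formula for $\mathcal L$.

The vectors $(\alpha_i,u_i)_{i\in I_k}$ are independent across $k$. Hence
$$\mathrm{Var}\|\alpha\|^2=2(K-1)\rho^4\sigma^4\sum_{j,j'}\max(j,j')^{-2}\le4\rho^2\sigma^2\mathcal L .$$
The martingale property within blocks gives $E\langle u-\alpha,\alpha\rangle^2\le\sigma^2\mathcal L$. Since $\mathcal L\to\infty$,
$$\mathrm{CV}(\mu+\alpha)-\mathrm{CV}(\mu)=-\|\alpha\|^2-2\langle u-\alpha,\alpha\rangle=-(1+o_p(1))\mathcal L .$$
So wpa1 the rule $\mu+\alpha$ is selected, and its loss is $\|\alpha\|^2=(1+o_p(1))\mathcal L$. ∎

### A.2 Proofs in Section 3

**Proof of Lemma 1.** Inequality (3) is trivial for $j\le\kappa$, so let $j>q$.

(a) We have $\Gamma_j\succeq\sum_{0\le l<\lfloor j/q\rfloor}\Phi^{lq}\Gamma_q\Phi^{lq\prime}$. Each summand dominates $\kappa_0^{-1}\Phi^{j-1}\Gamma_q\Phi^{j-1\prime}\succeq\kappa_0^{-1}(\Gamma_j-\Gamma_{j-1})$. There are at least $j/(2q)$ summands.

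(b) Let the roots be $r_1,\dots,r_q$, and put $N=\lfloor(j-1)/q\rfloor\ge j/(2q)$. Consider the monic polynomial
$$z^{j-1-qN}\prod_{h=1}^q\Big(z^N-\frac1N\sum_{l=1}^Nr_h^lz^{N-l}\Big).$$
Its $h$th factor vanishes at $r_h$, so it annihilates $\Phi$. The coefficients of each average have $l_1$-norm at most one and $l_2$-norm at most $N^{-1/2}$. Expand the product, apply Young's convolution inequality and take real parts. This gives $\Phi^{j-1}=\sum_{l<j-1}\beta_l\Phi^l$ with $\|\beta\|\le2^q/\sqrt N$. By Cauchy–Schwarz, $\Gamma_j-\Gamma_{j-1}\preceq4^qN^{-1}\Gamma_j$. ∎

**Proof of Theorem 3.** The data after date $b$ are functions of $\zeta_{b+1}$ and the independent shocks $(\varepsilon_l)_{l>b}$. By Jensen's inequality, it suffices to bound the second moment of $E[u_i\mid\mathcal F_{i-1},\zeta_{b+1}]$. Condition on $\mathcal F_{i-1}$ throughout, and put $j=b-i+1$. If $j<2\kappa$, the bound follows from $Eu_i^2\le\sigma^2$. Assume $j\ge2\kappa$.

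*Step 1: later shocks can imitate $\varepsilon_i$.* Let $\Psi_l=\partial\zeta_{b+1}/\partial\varepsilon_l$. We claim that there are matrices $A_l$, each depending only on shocks before date $l$, with
$$\Psi_i=\sum_{l=i+1}^b\Psi_lA_l,\qquad\sum_{l=i+1}^bA_l'A_l\preceq\frac{2\kappa}{j}I. \tag{A.1}$$

In the linear case, let $\Psi=(\Psi_{i+1},\dots,\Psi_b)$, so that $\Psi\Psi'=\Gamma_{j-1}$. By (3),
$$\Psi_i\Psi_i'=\Gamma_j-\Gamma_{j-1}\preceq\frac{\kappa}{j-\kappa}\Gamma_{j-1}\preceq\frac{2\kappa}j\Psi\Psi' .$$
The row blocks of $\Psi^+\Psi_i$ therefore satisfy (A.1).

In the nonlinear case, take
$$A_l=(j-1)^{-1}B_1^{-1}\nabla\Phi_l(\zeta_l)\cdots\nabla\Phi_{i+1}(\zeta_{i+1})B_1,$$
padded with zeros. The chain rule gives $\Psi_lA_l=\Psi_i/(j-1)$. Also $\sum_l\|A_l\|^2\le\kappa/(j-1)\le2\kappa/j$.

*Step 2: two integrations by parts.* Let $\chi$ be a smooth, compactly supported function of $\zeta_{b+1}$. As a function of the shocks, it is bounded with bounded gradient. Let $t$ have entries $\gamma_{ih}\tau(\varepsilon_{ih})$, and let $\psi_l$ be the vector of scores of $\varepsilon_l$. For bounded Lipschitz $g$, each scalar shock satisfies $E[\varepsilon g(\varepsilon)]=E[\tau g'(\varepsilon)]$ and $E[g'(\varepsilon)]=E[\psi g(\varepsilon)]$. Since $A_lt$ does not depend on $\varepsilon_l$,
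$$E[u_i\chi]=E[\nabla\chi'\Psi_it]=\sum_{l=i+1}^bE[\nabla\chi'\Psi_lA_lt]=E[\chi S],\qquad S=\sum_{l=i+1}^b\psi_l'A_lt .$$
As $\chi$ is arbitrary, $E[u_i\mid\zeta_{b+1}]=E[S\mid\zeta_{b+1}]$.

The summands of $S$ are martingale differences, and $E\psi_l\psi_l'\preceq JI$. By (A.1),
$$ES^2\le J\,\frac{2\kappa}{j}\,E\|t\|^2\le\frac{2\kappa J^2\sigma^2}{j}.$$
This proves the first claim. Summing over the first $K-1$ blocks proves the second. ∎

**Proof of Corollary 1.** Combine Theorems 1 and 3. In general $E(|u_i|-U)_+^2\le Eu_i^4/U^2\le C/U^2$. Take $U^2=\sqrt{n/(K\log M)}$ and use $K\log(en/K)\le C\sqrt{nK}$. For sub-Gaussian errors take $U^2=C\log n$. In the Gaussian case take $U=\sigma$. ∎

### A.3 Proofs in Section 4

Lemmas A.1–A.3 are stated under Assumption 2. For a block $I=\{a+1,\dots,b\}$, put
$$\mathcal G_i^+=\mathcal F_i\vee\sigma\big(\zeta_{b+1},(\varepsilon_l)_{l>b}\big).$$
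The training sample is $\mathcal G_a^+$-measurable. Iterating (3) gives, for $2\kappa\le\ell\le n$,
$$v_n\le v_\ell\prod_{j=\ell+1}^n\frac j{j-\kappa}\le(2n/\ell)^\kappa v_\ell . \tag{A.2}$$

The first lemma adapts the martingale small-ball method of Simchowitz et al. (2018) to a process conditioned on its endpoint.

**Lemma A.1.** *Let $1\le N\le cn$ be an integer, and put $\ell=\lfloor|I|/(8\kappa N)\rfloor$.*

*(a) If $\delta$ is $\mathcal G_a^+$-measurable, then with probability at least $1-e^{-N/8}$,*
$$\|W\delta\|_I^2\ge cn\,v_\ell(\delta)\ge c'N^{-\kappa}\|\delta\|_\Gamma^2 .$$

*(b) If $N\ge Cq\log(np)$ with $q\ge1$, then wpa1 these bounds hold simultaneously for all $\delta$ with $\|\delta\|_0\le q$.*

**Proof.** (a) Take $N$ consecutive segments of length $2\ell$ at the start of $I$. Consider one that begins at date $i$. Let $\ell\le r<2\ell$ and $L=b+1-i-r\ge3|I|/4$.

Given $\mathcal F_{i-1}$, the variable $\zeta_{i+r}-\Phi^r\zeta_i$ contributes $\Gamma_{L+r}-\Gamma_L$ to the variance $\Gamma_{L+r}$ of $\zeta_{b+1}$. By (3),
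$$\Gamma_{L+r}-\Gamma_L\preceq\frac{\kappa r}{L+1}\Gamma_{L+r}\preceq\frac13\Gamma_{L+r}.$$
Its squared canonical correlations with $\zeta_{b+1}$ are thus at most $1/3$. So, given $\mathcal G_{i-1}^+$, the variable $w_{i+r}'\delta$ is normal with variance at least $v_\ell(\delta)/2$. Whatever its mean, its square is at least $v_\ell(\delta)/8$ with probability at least $0.6$.

Call the segment good if this happens for at least $\ell/5$ values of $r$. It is good with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $N/4$ segments are good with probability at least $1-e^{-N/8}$. Then $\|W\delta\|_I^2\ge N\ell\,v_\ell(\delta)/160$. Now use $N\ell\ge cn$ and (A.2).

(b) On each support of size $q$, choose a $v_\ell$-orthonormal basis. Null directions can be ignored by (A.2). That inequality and a Gaussian union bound over dates, supports and basis vectors show that, wpa1, $\|W\delta\|^2\le n^{C_0}v_\ell(\delta)$ for all $q$-sparse $\delta$, with $C_0$ depending only on $\kappa$. The $v_\ell$-unit spheres have $n^{-C_0}$-nets with at most $(3pn^{C_0})^q$ points in total. Apply (a) to these points, and use the upper bound to pass to the spheres. ∎

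**Proof of Theorem 4.** Fix $\epsilon>0$. Apply Lemma A.1(a) with $N=\lceil8\log(KM/\epsilon)\rceil$ to each $\delta_k(\lambda)=\hat\theta_k(\lambda)-\theta^*$. With probability at least $1-\epsilon$,
$$\sum_k\|\delta_k(\lambda)\|_\Gamma^2\le C_\epsilon(\log M)^\kappa H(\lambda)\quad\text{for all }\lambda\in\Lambda. \tag{A.3}$$
Corollary 1 gives $H(\hat\lambda)=O_p(h_n+\log(nM))$. Convexity of $\|\cdot\|_\Gamma^2$ completes the proof. ∎

**Lemma A.2.** *Wpa1, for $g\in\{u,\eta\}$, every $k$ and every $\delta$,*
$$|\langle g,W\delta\rangle_{T_k}|\le C\sqrt{\|\delta\|_0\log n\,\log(np)}\;\|\delta\|_\Gamma .$$

**Proof.** Fix $\delta$ and put $\varphi_j=B'\Phi^{j\prime}\Pi'\delta$, so that $\sum_{j<n}\|\varphi_j\|^2=v_n(\delta)$. Then
$$\langle g,W\delta\rangle_{T_k}=\sum_{l=0}^{n-1}\varepsilon_l'\beta_l,\qquad\beta_l=\sum_{i\in T_k,\,i>l}g_i\varphi_{i-1-l}.$$
Since $\beta_l$ depends only on later shocks, this is a martingale in reversed time with conditionally Gaussian increments. Parseval's identity gives
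$$\sum_l\|\beta_l\|^2\le Q\,v_n(\delta),\qquad Q=\sup_{|z|=1}\Big|\sum_{i\in T_k}g_iz^i\Big|^2 .$$
A union bound over $n^2$ points on the circle, with a derivative bound between them, shows that $Q\le Cn\log n$ wpa1. This event does not involve $\delta$. The exponential martingale inequality gives
$$P\big(|\langle g,W\delta\rangle_{T_k}|>x\sqrt{C\log n}\,\|\delta\|_\Gamma,\ Q\le Cn\log n\big)\le2e^{-x^2/2}.$$
For each $q\ge1$, apply this with $x^2=C'q\log(np)$ on $1/2$-nets of the $q$-sparse $\|\cdot\|_\Gamma$-unit spheres. These nets have at most $(5p)^q$ points in total, and a linear form is bounded on a sphere by twice its maximum on the net. ∎

The next lemma is an exponential counterpart of the degrees-of-freedom formula. Bellec and Zhang (2021) give related variance bounds.

**Lemma A.3.** *Fix a penalty and a set of dates $T$. Let $\hat\theta$ be the LASSO on $T$, and put $f=W(\hat\theta-\theta^*)$. With probability at least $1-e^{-x}$,*
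$$\|\hat\theta\|_0\log2\le\frac{\langle\eta,f\rangle_T}{\sigma_0}+\frac{\|f\|_T^2}{2\sigma_0^2}+x .$$

**Proof.** Condition on all shock coordinates except $\eta$, which fixes $W$. The LASSO fit equals the response minus its projection onto a polyhedron, so it is a monotone Lipschitz function of the response. For almost every response, its derivative is the orthogonal projection onto the span of the active columns of any solution (Tibshirani and Taylor, 2012).

Therefore $\eta_T\mapsto\eta_T+f_T/\sigma_0$ is injective and Lipschitz, with Jacobian determinant $2^{\|\hat\theta\|_0}$. Changing variables in the Gaussian integral gives
$$E\Big[2^{\|\hat\theta\|_0}\exp\Big(-\frac{\langle\eta,f\rangle_T}{\sigma_0}-\frac{\|f\|_T^2}{2\sigma_0^2}\Big)\Big]\le1 .$$
Apply Markov's inequality. ∎

**Proof of Theorem 5.** For a given $\lambda$, write $f=W(\hat\theta-\theta^*)$, $f_k=W\delta_k$, and
$$F=\sum_k\|f_k\|_{T_k}^2,\qquad V=\sum_k\langle u,f_k\rangle_{T_k},\qquad V_0=\sum_k\langle u,f_k\rangle_{I_k}.$$

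*Step 1: two deterministic inequalities.* Let $L_k(\theta)=\|y-W\theta\|_{I_k}^2$. Compare $\hat\theta_k$ with $\hat\theta_l$ in each of their two objectives, and add. The penalties cancel, leaving
$$L_l(\hat\theta_k)+L_k(\hat\theta_l)\le L_k(\hat\theta_k)+L_l(\hat\theta_l).$$
Summing over pairs gives
$$F-2V\le(K-1)(H-2V_0). \tag{A.4}$$

Let $D_k$ be diagonal with entries $K/(K-1)$ on $T_k$ and zero on $I_k$. The KKT conditions say that $W'(u-f)/\lambda$ and $W'D_k(u-f_k)/\lambda$ are subgradients of $\|\cdot\|_1$ at $\hat\theta$ and $\hat\theta_k$. Monotonicity of subgradients gives
$$\langle f-D_kf_k,\,f-f_k\rangle\le\langle(I-D_k)u,\,f-f_k\rangle .$$
The left side is at least $\frac12\|f\|^2-\frac92\|f_k\|^2$. Since $\sum_k(I-D_k)=0$, the terms on the right that involve $f$ cancel upon summation. Thus
$$K\|f\|^2\le9(F+H)+2|V|+2|V_0|. \tag{A.5}$$

*Step 2: the training noise.* Put
$$\bar V=\sum_k\big(|\langle u,f_k\rangle_{T_k}|+|\langle\eta,f_k\rangle_{T_k}|\big),\qquad D=(\log M)^\kappa\log n\,\log(np).$$
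Fix $\epsilon>0$ and let constants depend on it. The following bounds hold for all $\lambda\in\Lambda$ on an event of probability at least $1-\epsilon-o(1)$.

By (1) and Corollary 1, $|V_0|\le H+C\log(nM)$. Then (A.4) and Lemma A.3 give
$$F+\sum_k\|\hat\theta_k\|_0\le C\big(\bar V+H+\log(nM)\big).$$
Lemma A.2 and (A.3) now imply
$$\bar V^2\le CDH\Big(s+\sum_k\|\hat\theta_k\|_0\Big)\le CDH\big(\bar V+H+s+\log(nM)\big).$$
Hence $\bar V\le C(DH+s+\log(nM))$. By (A.5), $\|f\|^2$ obeys the same bound. Evaluating it at $\hat\lambda$, where $H=O_p(h_n+\log(nM))$, proves (a).

*Step 3: the remaining claims.* Since $\eta$ is independent of $W$, a chi-square union bound over supports gives, wpa1,
$$|\langle\eta,W\delta\rangle|\le C\sqrt{\|\delta\|_0\log(np)}\,\|W\delta\|\quad\text{for all }\delta .$$
Insert this into Lemma A.3 for the full sample, with a union bound over $\Lambda$. We obtain $\|\hat\theta\|_0\le C(\|f\|^2\log(np)+s+\log M)$, which proves (b).

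Lemma A.1(b), with $N$ a large multiple of $N_n$, and $v_1\le v_\ell$ give the first two claims of (c). Another chi-square union bound gives $(w_{n+1}'\delta)^2\le C\|\delta\|_0\log(np)\,v_{n+1}(\delta)$ for all $\delta$, wpa1. Since $v_{n+1}\le2v_n$ for large $n$ by (3), the last claim follows. ∎

For the final proof we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $g$ is centered Gaussian with covariance at most $CI$, then $g'Dg$ is within $C'(\|D\|_F\sqrt x+\|D\|x)$ of its mean with probability at least $1-2e^{-x}$. The following consequence is standard; compare Basu and Michailidis (2015).

**Lemma A.4.** *Let $G$ be a centered Gaussian matrix with $m\ge C'\log n$ rows and at most $n^C$ columns, where $C'$ is large. Suppose that $c\|d\|^2I\preceq\mathrm{Cov}(Gd)\preceq C\|d\|^2I$ for all $d$. Then, wpa1, for all $d$,*
$$c\sqrt m\|d\|-C\sqrt{\log n}\,\|d\|_1\le\|Gd\|\le C\sqrt m\|d\|+C\sqrt{\log n}\,\|d\|_1 .$$

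**Proof.** Hanson–Wright and a net argument give $\|Gd\|^2\asymp m\|d\|^2$ uniformly over $q$-sparse vectors, for some $q\asymp m/\log n$. Split a general $d$ into groups of $q$ coordinates in decreasing order of magnitude. The Euclidean norms of the groups after the first sum to at most $\|d\|_1/\sqrt q$. ∎

**Proof of Theorem 6.** For the state $\zeta_i=(x^+_{i-1},\xi_i)$, the powers $\Phi^j$ are bounded for $j\le n$, and $cI\preceq\Gamma_2\preceq CI$. By Lemma 1(a), Assumption 2 holds. In case (a) we use the state $x_i$, for which $\kappa=1$. It remains to bound $H^*$.

Let $Z$ and $X$ have rows $z_i^{+\prime}$ and $x_i^{+\prime}$. For $\delta=(\delta_z,\delta_1,\delta_2,\delta_x)$,
$$W\delta=Zg+Xd,\qquad g=(\delta_z,\delta_1),\qquad d=(A'\delta_1+\delta_2,\ \delta_x).$$
The stacked vector $(\xi_i)_{i\le n}$ has covariance between $cI$ and $CI$. So does $(\Delta x_i^+)_{i\le n}$, because the linear map from $(e_i)$ to $(\Delta x_i^+)$ and its inverse are bounded.

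Fix a fold, with block $I$ and training set $T$. Let $C_2\bar s\log n\le m=o(n)$, where $C_2$ is large and $\bar s=s$ in case (a). Put $\ell=\lfloor n/m\rfloor$ and $\lambda_0=n\sqrt{(\log n)/m}$. Cut $T$ into segments of consecutive dates with lengths between $\ell$ and $2\ell$. The inequalities below hold wpa1, uniformly in $g$ and $d$.

*Step 1: curvature.* As in Mei and Shi (2024), we retain about $m$ slow components of the trends. On each segment, take the unit vector that is constant on the first $\lfloor\ell/2\rfloor$ dates, has the opposite value on the next $\lfloor\ell/2\rfloor$, and is zero elsewhere. Its inner product with $Xd$ is a combination of that segment's increments, with coefficient norm of order $\ell$. Bessel's inequality and Lemma A.4 give
$$n\|d\|\le C\big(\sqrt m\,\|Xd\|_T+\lambda_0\|d\|_1\big). \tag{A.6}$$
Lemma A.4 also gives
$$\sqrt n\|g\|+\|Zg\|_I\le C\big(\|Zg\|_T+\sqrt{\log n}\,\|g\|_1\big). \tag{A.7}$$

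*Step 2: deviations.* Let $h$ be $u$ or a column of $Z$, restricted to $T$. Let $P$ project onto vectors that are constant on segments. Hanson–Wright gives $\|Ph\|^2\le Cm$ for all such $h$.

Summation by parts gives $\langle h-Ph,Xd\rangle_T=h'D\,\Delta X_T\,d$. Here $D$ is block diagonal over the segments with entries in $[-1,1]$, so $\|D\|\le2\ell$ and $\|D\|_F\le C\ell\sqrt m$. By Hanson–Wright, every entry of $h'D\,\Delta X_T$ is within $C\lambda_0$ of its mean. Moreover,
$$|\mathrm{Cov}(h_i,d'\Delta x_l^+)|\le C(\varrho^{|i-l|}+n^{-1})\|d\|,$$
so the mean contributes at most $Cn\|d\|$. Together with (A.6),
$$|\langle h,Xd\rangle_T|\le C\big(\sqrt m\,\|Xd\|_T+\lambda_0\|d\|_1\big). \tag{A.8}$$
Since $Ez_i^+u_i=0$, Hanson–Wright also yields $|\langle u,Zg\rangle_T|\le C\lambda_0\|g\|_1$.

*Step 3: one good penalty.* Choose $\lambda\in\Lambda\cap[C_1\lambda_0,2C_1\lambda_0]$ with $C_1$ large, and take $C_2$ large relative to $C_1$. Since $\|\delta_2\|_1\le C\sqrt{p_2}(\|g\|+\|d\|)$,
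$$\|\theta^*\|_1-\|\theta^*+\delta\|_1\le C\sqrt{\bar s}\,(\|g\|+\|d\|)-\|g\|_1-\|d\|_1 .$$
Consider any $\delta$ with $\|g\|_1\le1$ for which the training objective at $\theta^*+\delta$ is no larger than at $\theta^*$. Expand the square, and bound $\langle u-Zg,Xd\rangle_T$ by (A.8). This gives
$$\|Zg\|_T^2+\|Xd\|_T^2+\tfrac\lambda2(\|g\|_1+\|d\|_1)\le C\sqrt m\,\|Xd\|_T+C\lambda\sqrt{\bar s}\,(\|g\|+\|d\|).$$
Substitute (A.6) and (A.7). As $\bar s\log n/m$ is small, the resulting $l_1$ terms can be absorbed on the left. Thus
$$\|Zg\|_T^2+\|Xd\|_T^2+\lambda_0(\|g\|_1+\|d\|_1)\le C\Big(m+\frac{n\bar s\log n}{m}\Big). \tag{A.9}$$

In case (a) there is no $g$, and we take $m=\lceil C_2s\log n\rceil$. In case (b) we take $m=\lceil(n\bar s\log n)^{1/4}\rceil$. Then $\bar s^2\log n/m\to0$, and (A.9) forces $\|g\|_1=o(1)$. If the LASSO error had $\|g\|_1>1$, convexity would make (A.9) applicable to its rescaling with $\|g\|_1=1$, a contradiction. Hence the LASSO error satisfies $\|g\|_1\le1$ and (A.9).

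Now compare the LASSO solution with the point that has the same $g$ and $d=0$:
$$\|Xd\|_T^2\le2\langle u-Zg,Xd\rangle_T+2\lambda(1-1/K)\big(2\sqrt{\bar s}\,\|d\|-\|d\|_1\big).$$
Using (A.6) and (A.8) in the same way, we obtain
$$\|Xd\|_T^2+\lambda_0\|d\|_1+n\|d\|\le Cm. \tag{A.10}$$

*Step 4: the held-out error.* In case (b), (A.7) and (A.9) give $\|Zg\|_I^2\le Cm^3$. All entries of $X$ are at most $C\sqrt{n\log n}$ in absolute value, so (A.10) gives $\|Xd\|_I\le Cn\sqrt{\log n}\,\|d\|_1\le Cm^{3/2}$. The same $\lambda$ serves every fold. Therefore
$$H^*=O_p\big((n\bar s\log n)^{3/4}\big).$$
Since $M\asymp\log n$, Theorem 5 applies with $r_n=O((n\bar s)^{3/4}\log^3n)$ and $N_n=o(n)$. Also $v_1(\delta)\ge c(\|g\|^2+\|d\|^2)\ge c'\|\delta\|^2$. This proves (b).

In case (a), condition on $\mathcal G_a^+$, or on $\mathcal F_a$ for the last block. For $i\in I$, the variable $x_i'd$ then has variance at most $Cn\|d\|^2\le Cm^2/n$. Its mean is a convex combination of $x_{a+1}'d$ and $x_{b+1}'d$, and equals the former in the last block. Comparing an endpoint $x_t$ with the $\ell$ adjacent training dates gives
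$$(x_t'd)^2\le\frac2\ell\|Xd\|_T^2+C\ell\log n\,\|d\|_1^2\le\frac{Cm^2}{n}.$$
For the initial endpoint, $(x_1'd)^2\le C\log n\,\|d\|_1^2$ satisfies the same bound. The conditional Markov inequality yields $H^*=O_p(s^2\log^2n)$. Finally $\|\delta\|_\Gamma\asymp n\|\delta\|$, and Theorems 4 and 5 with $\kappa=1$ prove (a). ∎

## References

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics* 43.

Bellec, P. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Bergmeir, C., R. Hyndman and B. Koo (2018). A note on the validity of cross-validation for evaluating autoregressive time series prediction. *Computational Statistics & Data Analysis* 120.

Burman, P., E. Chow and D. Nolan (1994). A cross-validatory method for dependent data. *Biometrika* 81.

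Chen, H., C. Liao, Z. Mei and Z. Shi (2026). Cointegrated regressors: where folded concave penalties go beyond LASSO. arXiv:2610.14617.

Chetverikov, D., Z. Liao and V. Chernozhukov (2021). On cross-validated Lasso in high dimensions. *Annals of Statistics* 49.

Dembo, A., A. Kagan and L. Shepp (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Elworthy, K. D. and X.-M. Li (1994). Formulae for the derivatives of heat semigroups. *Journal of Functional Analysis* 125.

Feldman, V., I. Mironov, K. Talwar and A. Thakurta (2018). Privacy amplification by iteration. *FOCS*.

Gao, Z., J. H. Lee, Z. Mei and Z. Shi (2024). LASSO inference for high dimensional predictive regressions. arXiv:2409.10030.

Lee, J. H., Z. Shi and Z. Gao (2022). On LASSO for predictive regression. *Journal of Econometrics* 229.

Mei, Z. and Z. Shi (2024). On LASSO for high dimensional predictive regression. *Journal of Econometrics* 242.

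Mikusheva, A. and M. Sølvsten (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Pikovsky, I. and I. Karatzas (1996). Anticipative portfolio optimization. *Advances in Applied Probability* 28.

Racine, J. (2000). Consistent cross-validatory model-selection for dependent data: hv-block cross-validation. *Journal of Econometrics* 99.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Simchowitz, M., H. Mania, S. Tu, M. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.

Stambaugh, R. (1999). Predictive regressions. *Journal of Financial Economics* 54.

Tibshirani, R. J. and J. Taylor (2012). Degrees of freedom in lasso problems. *Annals of Statistics* 40.

van der Vaart, A., S. Dudoit and M. van der Laan (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions* 24.
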